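\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{\large\bf The Excess Risk of Transfer Learning through Enhanced Sufficient Representation: A Short Proof of a Corrected Bound}
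\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer learning through Enhanced Sufficient Representation (TESR), due to Ge, Zhou and Huang, fits a representation on source data and completes it on target data. Its main theorem bounds the target excess risk by a target rate plus the square root of a source rate. In this paper, we give a short proof of this rate under an explicit quadratic growth condition. The proof applies one elementary lemma twice and needs no symmetrization, decoupling or VC theory. We do not prove the theorem as printed, which omits the condition, because that statement is false unless it is read so that its hypotheses are empty. For any fixed positive tuning parameters, we construct a model in which the printed excess risk stays above a positive constant. In the same model we verify the growth condition at the minimizer of the penalized source objective, so the corrected theorem applies there.
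\end{abstract}

\section{Introduction}

A representation learned from large source datasets can reduce the amount of data needed for a new task. Guarantees for this strategy usually separate the cost of fitting the target task from the cost of using an estimated representation \citep{maurer2016,tripuraneni2020}. Controlling the second cost requires a link between the source and target objectives, such as the task diversity condition of \citet{tripuraneni2020}.

\citet{huang2024} learn sufficient representations by maximizing distance covariance with a penalty for departures from normality. \citet{ge2025} extend this idea to transfer learning with their method TESR. For source sample size $N$ and target sample size $n_0$, their Theorem 1 states that the target excess risk is
\begin{equation}\label{rate}
\tO\Big(r_t^{1/2}\,n_0^{-\frac{\tb_t}{2\tb_t+1}}\Big)+\tO\Big(r_c^{1/4}\,N^{-\frac{\tb_c/2}{2\tb_c+1}}\Big).
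\end{equation}
Here $r_c,r_t$ and $\tb_c,\tb_t$ are the dimensions and smoothness indices of the two parts of the representation, and $\tO$ hides logarithmic factors. Their argument, the only one we know for this statement, symmetrizes $U$-processes of orders four and two, covers the networks in random metrics, and invokes VC dimension bounds. It then turns source excess risk into a distance through a quadratic growth inequality, and treats the three terms of the target objective separately.

In this paper, we shorten the statistical argument and correct the statement. We prove the source rate, and we bound the target excess risk by the first term of \eqref{rate} plus the error in the pairwise distances of the source representation. Neither result needs a growth condition. With such a condition, \eqref{rate} follows by Jensen's inequality (Theorem \ref{thm:main}). This falls short of the printed theorem, in which growth is not a hypothesis. The shortfall cannot be avoided: Theorem \ref{thm:example} gives a counterexample with no covariate shift, in which the source solution is unique up to sign and is sufficient in both domains.

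The tools in the short proof are known. The use of a parameter grid with McDiarmid's inequality follows \citet{liu2020}, who treat two-sample statistics with deep kernels; \citet{xu2024} use such grids for independence statistics. More general uniform inequalities are given by \citet{maurer2019} and \citet{ni2024}. The Lipschitz property of distance covariance is used by \citet{huang2024} and \citet{ge2025}, and the count of sparse networks is that of \citet{schmidt2020}. Like \citet{ge2025}, we take network approximation from \citet{suzuki2021}. The work closest to our correction is \citet{ge2026}, who prove quadratic growth at the penalized minimizer of a different, single-domain criterion under an eigengap condition.

Sections 2 and 3 recall the method and its estimators. Section 4 states the corrected guarantee, Section 5 presents the example, and Section 6 lists what remains open. The proof of the guarantee occupies Appendices A and B. Appendix C is needed only for the example.

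\section{Method}

Index the target domain by $s=0$ and the sources by $s=1,\dots,S$. Domain $s$ supplies $n_s\ge4$ independent copies of $(X_s,Y_s)$ with $X_s\in\bR^d$. The samples are mutually independent, and $N=n_1+\dots+n_S$. The pair $(X_{pool},Z)$ consists of a covariate and the one-hot label of its source, where source $s$ has probability $n_s/N$.

TESR aims first at a map $R_c:\bR^d\to\bR^{r_c}$ with
\[
Y_s\indep X_s\mid R_c(X_s)\quad(s\ge1),\qquad R_c(X_{pool})\indep Z,
\]
and then at a map $R_t:\bR^d\to\bR^{r_t}$ with
\[
Y_0\indep X_0\mid[R_t(X_0),R_c(X_0)],\qquad R_t(X_0)\indep R_c(X_0).
\]
Each is normalized to follow the standard Gaussian law, denoted by $\gamma_r$ in dimension $r$.

\section{Estimation method}

\subsection{Preliminaries}

Let $\|\cdot\|$ be the Euclidean norm. For lists of vectors $u=(u_i)$ and $v=(v_i)$, put
\begin{align*}
b(v)&=\|v_1-v_2\|-2\|v_1-v_3\|+\|v_3-v_4\|,\\
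h(u,v)&=\|u_1-v_2\|+\|u_2-v_1\|-\|u_1-u_2\|-\|v_1-v_2\|.
\end{align*}
Let $(U_i,V_i)$ be independent copies of $(U,V)$, and let $G_i\sim\gamma_r$ be drawn independently. The squared distance covariance \citep{szekely2007} and the energy distance are
\[
\bV(U,V)=\bE\big[\|U_1-U_2\|\,b(V_1,\dots,V_4)\big],\qquad
\bD(U\Vert\gamma_r)=\bE\,h\big((U_1,U_2),(G_1,G_2)\big).
\]
Both are nonnegative. The first vanishes under independence, and the second when $U\sim\gamma_r$. The estimators $\bV_n$ and $\bD_n$ average the same kernels over ordered tuples of distinct observations. These are the $U$-statistics of \citet{ge2025}, written with unsymmetrized kernels. Both $\bV$ and $\bV_n$ are symmetric in their two arguments. We regard $G_i$ as part of the $i$th observation.

\subsection{Estimating the source representation}

The population source problem is
\begin{equation}\label{conS}
\text{maximize }\sum_{s=1}^S\bV(R(X_s),Y_s)\quad\text{subject to } R(X_s)\sim\gamma_{r_c}\ (s\ge1),\quad R(X_{pool})\indep Z.
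\end{equation}
TESR replaces the constraints with penalties:
\[
\mL_S(R)=\sum_{s=1}^S\big\{-\bV(R(X_s),Y_s)+\lambda_E\,\bD(R(X_s)\Vert\gamma_{r_c})\big\}+\lambda_Z\,\bV(R(X_{pool}),Z).
\]
With $\mL_{S,n}$ the empirical version and $\mF_c$ a network class, $\widehat R_c\in\argmin_{R\in\mF_c}\mL_{S,n}(R)$.

\subsection{Estimating the enhanced representation}

Given a source representation $R$, the population target problem is to choose $T$ to
\begin{equation}\label{conT}
\text{maximize }\bV([T(X_0),R(X_0)],Y_0)\quad\text{subject to } T(X_0)\sim\gamma_{r_t},\quad T(X_0)\indep R(X_0).
\end{equation}
With all maps evaluated at $X_0$, the penalized objective is
\[
\mL_T(T,R)=-\bV([T,R],Y_0)+\lambda_C\,\bV(T,R)+\lambda_{E,0}\,\bD(T\Vert\gamma_{r_t}),
\]
and $\widehat R_t\in\argmin_{T\in\mF_t}\mL_{T,n}(T,\widehat R_c)$. The classes below are compact, so both empirical minima are attained. We take measurable minimizers.

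\section{Theoretical Guarantees}

For a reference pair $(R_t^*,R_c^*)$, the target excess risk is
\[
\mE=\mL_T(\widehat R_t,\widehat R_c)-\mL_T(R_t^*,R_c^*).
\]
In the printed theorem, $R_c^*$ solves \eqref{conS} and $R_t^*$ solves \eqref{conT} with $R=R_c^*$. We allow any pair that satisfies Assumption \ref{as:smooth}. We read \eqref{rate} as an upper bound, since $\mE$ can be negative. Throughout, $C$ denotes constants that do not depend on the sample sizes or on $r_c\le N$ and $r_t\le n_0$.

\begin{assumption}[Data and tuning]\label{as:data}
Each $X_s$ has a density on a fixed cube, rescaled to $\Omega=[0,1]^d$, and $\|Y_s\|\le C$. The number $S$ is fixed, $N\le Cn_s$ for $s\ge1$, and the four tuning parameters lie in $[0,C]$.
\end{assumption}

\begin{assumption}[Reference representations]\label{as:smooth}
Each coordinate of $R_c^*$ and $R_t^*$ has norm at most $C$ in one of a fixed finite list of anisotropic Besov spaces $B^{\boldsymbol\beta}_{p,q}(\Omega)$. Its average smoothness $\tb$ is at least $\tb_c>0$ or $\tb_t>0$, respectively. Either $\tb>1/p$, or the covariate densities are bounded and $\tb>(1/p-1/2)_+$. Each coordinate $\zeta$ of $R_t^*(X_0)$ and of $R_c^*(X_s)$, $s\ge1$, satisfies $\bP(|\zeta|>x)\le Ce^{-x^2/C}$.
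\end{assumption}

\begin{assumption}[Network classes]\label{as:net}
Let $A$ be a sufficiently large constant and $M=\lceil n^{1/(2\tb+1)}\rceil$. The class $\mF(r,\tb,n)$ consists of the ReLU networks $\Omega\to\bR^r$ with depth at most $A\log n$, width at most $ArM$, and at most $ArM\log n$ nonzero parameters, each bounded by $n^A$. Every output coordinate is truncated to $[-\tau,\tau]$, where $\tau=\sqrt{A\log n}$. We take $\mF_c=\mF(r_c,\tb_c,N)$ and $\mF_t=\mF(r_t,\tb_t,n_0)$.
\end{assumption}

These are Assumptions 1--3 of \citet{ge2025} with the conventions of their proof made explicit. That proof uses comparable source sample sizes, bounded weights and outputs, and an approximation theorem in which size counts nonzero parameters. The tail condition holds automatically for solutions of \eqref{conS} and \eqref{conT}.

\begin{remark}\label{rem:empty}
The appendix of \citet{ge2025} also asks that $\tb>1/p$. Each coordinate is then bounded on $\Omega$ and cannot be Gaussian, so no solution of \eqref{conS} meets the hypotheses. Their proof instead treats $R_c^*$ as unbounded. We include the second alternative in Assumption \ref{as:smooth} to admit such representations.
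\end{remark}

Associate with $\mF(r,\tb,n)$ its output bound and its rate,
\[
\mB=\sqrt{Ar\log n},\qquad \varepsilon=r^{1/2}\,n^{-\frac{\tb}{2\tb+1}}\log^{3/2}n,
\]
and write $\mB_c,\varepsilon_c$ and $\mB_t,\varepsilon_t$ for the two classes. The source rate comes first.

\begin{lemma}[Convergence on the sources]\label{lem:source}
Under Assumptions \ref{as:data}--\ref{as:net},
\[
\bE\big[\mL_S(\widehat R_c)-\mL_S(R_c^*)\big]_+\le C\mB_c\,\varepsilon_c .
\]
\end{lemma}

The target objective depends on the source representation only through its pairwise distances. With $X_0'$ an independent copy of $X_0$, we therefore compare two maps by
\[
\rho(R,R')=\bE\,\Big|\,\|R(X_0)-R(X_0')\|-\|R'(X_0)-R'(X_0')\|\,\Big|.
\]
This quantity ignores rigid motions and is at most $2\bE\|R(X_0)-R'(X_0)\|$. The next assumption is the growth step of the original proof, stated in this weaker distance and with some slack.

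\begin{assumption}[Quadratic growth]\label{as:growth}
For some $K_N=\tO(1)$ and all $R\in\mF_c$,
\[
\rho(R,R_c^*)^2\le K_N\big\{[\mL_S(R)-\mL_S(R_c^*)]_++\varepsilon_c\big\}.
\]
\end{assumption}

\begin{theorem}[Convergence on the target]\label{thm:main}
Under Assumptions \ref{as:data}--\ref{as:net},
\begin{equation}\label{main1}
\bE[\mE]_+\le C\mB_c\mB_t\,\varepsilon_t+C\mB_t\,\bE\rho(\widehat R_c,R_c^*).
\end{equation}
If Assumption \ref{as:growth} also holds, then
\begin{equation}\label{main2}
\bE\rho(\widehat R_c,R_c^*)\le C(K_N\mB_c\,\varepsilon_c)^{1/2},
\end{equation}
and for fixed $r_c,r_t$ the quantity $\bE[\mE]_+$ is of the order \eqref{rate}.
\end{theorem}

The factors $r_t^{1/2}$ and $r_c^{1/4}$ in \eqref{rate} are those in $\varepsilon_t$ and $\varepsilon_c^{1/2}$. As in \citet{ge2025}, the output bounds are absorbed into $\tO$. If the dimensions grow, the output bounds grow with them, and \eqref{main1}--\eqref{main2} should be used as they stand.

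\begin{remark}\label{rem:scale}
The natural reference in Assumption \ref{as:growth} is a minimizer of $\mL_S$, which is not the same as a solution of \eqref{conS}. Let $R$ be feasible for \eqref{conS}, with objective value $v>0$. For $\sigma>0$ and $G\sim\gamma_{r_c}$,
\[
\mL_S(\sigma R)=-\sigma v+S\lambda_E\,\bE\|G\|\,\big\{2\sqrt{1+\sigma^2}-\sqrt2(1+\sigma)\big\}.
\]
The derivative at $\sigma=1$ is $-v$, so $R$ does not minimize $\mL_S$. This is the familiar inexactness of smooth penalties \citep[Chapter 17]{nocedal2006}. The original proof identifies the two problems. It argues for growth only among Gaussian maps formed by mixing $R_c^*$ with independent noise, and then applies the inequality to $\widehat R_c$, which is not of that form.
\end{remark}

\section{An example}

In this section, one model shows that Assumption \ref{as:growth} can hold and that it cannot be dropped. Take $S=1$, so that the $\lambda_Z$ term vanishes, and take $d=2$ and $r_c=r_t=1$. In both domains let $X=(U,W)$ be uniform on $[0,1]^2$. With $\Phi$ the standard normal distribution function, define
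\[
g(u)=\frac1\pi\arctan\log\frac{u}{1-u},\qquad J(u)=\int_u^1 g,\qquad
\varphi(u)=u+2J(u)g(u),\qquad Q=\Phi^{-1}\circ\varphi .
\]
The source response takes the values $0$ and $\lambda_E$, with $\bP(Y_1=\lambda_E\mid X)=\frac12+g(U)$.

\begin{theorem}[Failure of the printed bound]\label{thm:example}
Fix $\lambda_E,\lambda_C,\lambda_{E,0}>0$, and use the networks of Assumption \ref{as:net} with $\tb_c=\tb_t=1/8$. There is a two-valued target response $Y_0$ with $Y_0\indep X\mid U$, not depending on the sample sizes, for which the following hold.
\begin{itemize}
\item[(i)] The solutions of \eqref{conS} are exactly $\pm\Phi^{-1}(U)$, whereas $Q(U)$ minimizes $\mL_S$. Given any of these three maps, $\Phi^{-1}(W)$ solves \eqref{conT}. All of these maps satisfy Assumption \ref{as:smooth}.
\item[(ii)] Assumption \ref{as:growth} holds at $R_c^*=Q(U)$ with $K_N=C\log^4N$. Hence \eqref{rate} holds for the reference pair $(\Phi^{-1}(W),Q(U))$.
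\item[(iii)] All pairs that solve \eqref{conS} and \eqref{conT} have the same value of $\mL_T$. Relative to any of them, for some constant $c_0>0$,
\[
\bP(\mE\ge c_0)\to1\qquad\text{as } n_0,N\to\infty\text{ with } n_0\le N.
\]
\end{itemize}
\end{theorem}

Part (iii) contradicts the printed theorem even as a one-sided bound, and even if the reference solution is chosen after seeing the data. The mechanism is as follows. Up to sign, $\widehat R_c$ converges to $Q(U)$, which places certain points closer together than $\Phi^{-1}(U)$ does. The target response depends on telling those points apart, and the target penalties prevent $\widehat R_t$ from making up the loss.

\section{Conclusion and Discussion}

The statistical analysis of TESR rests on the fact that its objectives are averages of Lipschitz kernels. One grid argument then covers both stages. The rate \eqref{rate} also needs the source objective to identify the reference representation, and with fixed penalties it need not identify the Gaussian solution of \eqref{conS}.

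Two questions remain. First, we have verified Assumption \ref{as:growth} only in a model with $r_c=1$, and sufficient conditions in higher dimensions would be useful. Second, one might recover the Gaussian solution by letting $\lambda_E$ grow or by using a nonsmooth penalty. We have not determined the rates of those estimators.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
\textbf{\LARGE Appendix}
\end{center}

We write $\|R\|_\infty=\sup_{x\in\Omega}\|R(x)\|$ and $\|R\|_{2,s}=(\bE\|R(X_s)\|^2)^{1/2}$.

\section{Additional technical details}

\subsection{Anisotropic Besov spaces and approximation}

For $\boldsymbol\beta\in(0,\infty)^d$, let $\tb=(\sum_i1/\beta_i)^{-1}$. Let $w_k(f)$ be the supremum of the $L^p$ norms of the differences of $f$ of order $\max_i\lfloor\beta_i\rfloor+1$, over steps whose $i$th coordinate has modulus at most $2^{-k/\beta_i}$. A difference is set to zero where it leaves $\Omega$. The norm of $B^{\boldsymbol\beta}_{p,q}(\Omega)$ is $\|f\|_{L^p}+\|(2^kw_k(f))_{k\ge0}\|_{\ell^q}$.

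We use the following result of \citet[Propositions 1 and 2]{suzuki2021}.
\begin{quote}
Let $0<p,q,\nu\le\infty$ and $\tb>(1/p-1/\nu)_+$, and let $f$ lie in the unit ball of $B^{\boldsymbol\beta}_{p,q}(\Omega)$. Then $\|f\|_{L^\nu}\le C$. For every integer $M\ge2$ there is a ReLU network $\bar f$ with $\|f-\bar f\|_{L^\nu}\le CM^{-\tb}$. It has depth at most $C\log M$, width at most $CM$, and at most $CM\log M$ nonzero parameters, each bounded by $CM^C$. Here $C$ depends only on $d,p,q,\nu,\boldsymbol\beta$.
\end{quote}
Take $\nu=\infty$ or $\nu=2$ according to the alternative in Assumption \ref{as:smooth}, so that $\|f\|_{2,s}\le C\|f\|_{L^\nu}$. Approximate each coordinate, place the networks in parallel, and truncate. Truncation is 1-Lipschitz, and the tail condition gives $\bE(|\zeta|-\tau)_+^2\le C/n$ for large $A$. We obtain $\bar R_c\in\mF_c$ and $\bar R_t\in\mF_t$, together with the bounds
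\begin{equation}\label{approx}
\max_{s\ge1}\|\bar R_c-R_c^*\|_{2,s}\le C\varepsilon_c,\qquad
\|\bar R_t-R_t^*\|_{2,0}\le C\varepsilon_t,\qquad
\|R_c^*\|_{2,0}\le C\mB_c .
\end{equation}

\subsection{Empirical minimization over networks}

\begin{lemma}\label{lem:erm}
For $R\in\mF=\mF(r,\tb,n)$ with $r\le n$, let $\ell_n(R)$ be a function of $n$ independent observations and let $\ell(R)$ be nonrandom. Suppose that
\begin{itemize}
\item[(a)] $\ell_n$ and $\ell$ are $L$-Lipschitz for $\|\cdot\|_\infty$;
\item[(b)] replacing one observation changes $\ell_n(R)$ by at most $L\mB/n$;
\item[(c)] $|\bE\ell_n(R)-\ell(R)|\le L\mB/n$.
\end{itemize}
Then a minimizer $\widehat R$ of $\ell_n$ over $\mF$ satisfies $\bE\ell(\widehat R)-\min_{\mF}\ell\le CL\mB\varepsilon$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ bound the number of affine layers and $\mathcal W$ the size of every layer, and put $\Gamma=n^A(\mathcal W+1)$. By induction on $j$, the entries of layer $j$ are bounded by $\Gamma^j$, and they move by at most $j\delta\Gamma^j$ when each parameter moves by at most $\delta$ within $[-n^A,n^A]$.

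Round the parameters toward zero to multiples of $\delta=(n\sqrt r\,\mathcal H\Gamma^{\mathcal H})^{-1}$. This gives a finite set $\mG\subset\mF$ within distance $1/n$ of every member of $\mF$. A nonzero parameter has at most $n^C$ possible positions and $\exp(C\log^2n)$ possible values. Hence
\[
\log(2|\mG|)\le CrM\log^3n\le Cn\varepsilon^2 .
\]

The inequality of \citet{mcdiarmid1989} states that if a function of $n$ independent variables changes by at most $c$ when one variable is replaced, then it deviates from its mean by more than $x$ with probability at most $2\exp\{-2x^2/(nc^2)\}$. Apply it with $c=L\mB/n$, take a union bound over $\mG$, and integrate in $x$. With (a) and (c), this gives
\[
\bE\sup_{\mF}|\ell_n-\ell|\le\frac{2L+L\mB}{n}+CL\mB\sqrt{\frac{\log(2|\mG|)}{n}}\le CL\mB\varepsilon .
\]
Finally, $\ell(\widehat R)-\min_\mF\ell\le2\sup_\mF|\ell_n-\ell|$.
\end{proof}

\section{Proofs of the convergence results}

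In both stages we subtract from the objective its value at the zero map. This leaves the minimizer unchanged and makes every kernel bounded, although the Gaussian draws are not.

\subsection{Learning $R_c$: proof of Lemma \ref{lem:source}}

Write $R_i$ for the value of $R$ at the $i$th covariate of a tuple. The responses and labels are bounded. By the triangle inequality, replacing $R$ with $R'$ therefore changes each kernel in $\mL_{S,n}$ by at most $C\sum_i\|R_i-R_i'\|$.

Apply Lemma \ref{lem:erm} to $\ell_n=\mL_{S,n}-\mL_{S,n}(0)$ and $\ell=\mL_S-\mL_S(0)$, with $n=N$ and $L=C$. The kernel bound gives (a). Taking $R'=0$ shows that the kernels of $\ell_n$ are bounded by $C\mB_c$. An observation enters a fraction at most $C/N$ of the tuples in each average, which gives (b).

For (c), only the pooled term can be biased. Attach to $(i_1,\dots,i_4)$ the mean of its kernel under independent draws from the sources $Z_{i_1},\dots,Z_{i_4}$. Then $\bV$ is the average of these numbers over all $N^4$ tuples, and $\bE\bV_n$ is their average over tuples without repetition. At most a fraction $6/N$ of the tuples have a repetition, so the bias is at most $C\mB_c/N$.

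The kernel bound and \eqref{approx} also give $\min_{\mF_c}\mL_S\le\mL_S(\bar R_c)\le\mL_S(R_c^*)+C\varepsilon_c$. Adding the conclusion of Lemma \ref{lem:erm} completes the proof. \qed

\subsection{Learning $R_t$: proof of Theorem \ref{thm:main}}

The objectives $\mL_T(T,R)$ and $\mL_{T,n}(T,R)$ are the mean and the tuple average of the single kernel
\[
k_{T,R}=-\big(\|T_1-T_2\|^2+\|R_1-R_2\|^2\big)^{1/2}\,b(Y)+\lambda_C\|R_1-R_2\|\,b(T)+\lambda_{E,0}\,h(T,G),
\]
where $b$ and $h$ act on the values along a tuple of four target observations. By the triangle inequality,
\begin{align}
|k_{T,R}-k_{T',R}|&\le C\big(1+\|R_1-R_2\|\big)\sum_{i=1}^4\|T_i-T_i'\|,\label{lipT}\\
|k_{T,R}-k_{T,R'}|&\le C\big(1+\|T\|_\infty\big)\,\big|\,\|R_1-R_2\|-\|R_1'-R_2'\|\,\big|.\label{lipR}
\end{align}

Condition on the source data, so that $\widehat R_c$ is a fixed map bounded by $\mB_c$. Apply Lemma \ref{lem:erm} to $\ell_n(T)=\mL_{T,n}(T,\widehat R_c)-\mL_{T,n}(0,\widehat R_c)$ and its mean $\ell(T)$, with $n=n_0$ and $L=C\mB_c$. Condition (c) is trivial. Inequality \eqref{lipT} gives (a). With $T'=0$ it also gives (b), since an observation enters a fraction $4/n_0$ of the tuples. Now write
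\begin{align*}
\mE\le{}&\big\{\mL_T(\widehat R_t,\widehat R_c)-\min_{T\in\mF_t}\mL_T(T,\widehat R_c)\big\}\\
&+\big|\mL_T(\bar R_t,\widehat R_c)-\mL_T(\bar R_t,R_c^*)\big|
+\big|\mL_T(\bar R_t,R_c^*)-\mL_T(R_t^*,R_c^*)\big|.
\end{align*}
The first term is nonnegative, with mean at most $C\mB_c\mB_t\varepsilon_t$ by the lemma. The second is at most $C\mB_t\,\rho(\widehat R_c,R_c^*)$ by \eqref{lipR}. The third is at most $C\mB_c\varepsilon_t$ by \eqref{lipT}, the Cauchy--Schwarz inequality and \eqref{approx}. This proves \eqref{main1}.

Assumption \ref{as:growth} and Lemma \ref{lem:source} give $\bE[\rho(\widehat R_c,R_c^*)^2]\le CK_N\mB_c\varepsilon_c$, and Jensen's inequality gives \eqref{main2}. \qed

\section{Proof of Theorem \ref{thm:example}}

\subsection{Properties of the model}

The function $g$ is increasing, with $|g|\le\frac12$ and $g(1-u)=-g(u)$. Thus $J$ is concave, symmetric about $\frac12$, positive on $(0,1)$, and zero at both ends. It follows that
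\[
\varphi'=1-2g^2+2Jg'\ge\tfrac12,\qquad \varphi(1-u)=1-\varphi(u),\qquad u/2\le\varphi(u)<u\quad(0<u<\tfrac12).
\]
So $Q$ is an increasing diffeomorphism from $(0,1)$ onto $\bR$, with $Q(1-u)=-Q(u)$. We also write $Q$ for the random variable $Q(U)$. It satisfies $\bP(|Q|>x)\le4\Phi(-x)$.

For $x\ge y$ we have $(x-y)^2\le2(x|x|-y|y|)$. Hence every increasing $f\in L^4(0,1)$ satisfies
\[
\int_0^{1-\delta}\{f(u+\delta)-f(u)\}^2du\le2\int_0^\delta f^2+2\int_{1-\delta}^1f^2\le4\sqrt\delta\,\|f\|_{L^4}^2 .
\]
Therefore $Q$ and $\pm\Phi^{-1}$, as functions of either coordinate, lie in $B^{(1/4,1/4)}_{2,\infty}(\Omega)$. They satisfy Assumption \ref{as:smooth} with $\tb=1/8$.

Suppose that $Y\in\{0,a\}$ with $a>0$, and that $\bP(Y=a\mid X)=\frac12+f(U)$ with $\int f=0$. Primes denote an independent copy. Given the first two covariates $X,X'$, the mean of $b(Y)$ is $-2af(U)f(U')$. Thus, for any integrable map $R$,
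\begin{equation}\label{binary}
\bV(R(X),Y)=-2a\,\bE\big[\|R(X)-R(X')\|\,f(U)f(U')\big].
\end{equation}

\subsection{The source problem}

For an integrable scalar $R$, put $F(t)=\bP(R\le t)$ and $c(t)=\bE[g(U)\one\{R>t\}]$. Insert $|x-y|=\int(\one\{x>t\}-\one\{y>t\})^2dt$ into \eqref{binary} and into the definition of $\bD$. This gives
\begin{equation}\label{levels}
\bV(R,Y_1)=4\lambda_E\int c(t)^2dt,\qquad \bD(R\Vert\gamma_1)=2\int\{F(t)-\Phi(t)\}^2dt .
\end{equation}

\paragraph{One level set.}
We need a quantitative form of the bathtub principle \citep[Theorem 1.14]{lieb2001}. For $\mA\subset\Omega$ of probability $1-v$, put
\[
c=\bE[g(U)\one_\mA],\qquad \mu=\min\big\{\bP(\mA\triangle\{U>v\}),\ \bP(\mA\triangle\{U<1-v\})\big\}.
\]
If $\mu=0$, then $c^2=J(v)^2$. Otherwise we claim that
\begin{equation}\label{bath}
J(v)^2-c^2\ge\frac{\mu^2}{C\log^2(2e^2/\mu)} .
\end{equation}
By taking complements and reflecting $U$, we may assume $v\le\frac12$ and $c\ge0$. The set $\mA\cap\{U\le v\}$ has probability at least $\mu/2$, so $v\ge\mu/2$. For $u\le v$,
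\[
g'(u)\ge\frac1{\pi u\log^2(e^2/u)}\ge\frac1{\pi v\log^2(e^2/v)} .
\]
Since $\mA$ and $\{U>v\}$ have equal probability,
\[
J(v)-c=\bE\big[|g(U)-g(v)|\one_{\mA\triangle\{U>v\}}\big]
\ge\int_{v-\mu/2}^v\{g(v)-g(u)\}du\ge\frac{\mu^2}{8\pi v\log^2(e^2/v)} .
\]
Concavity gives $J(v)+c\ge2vJ(\frac12)$. Multiplying the last two bounds proves \eqref{bath}. Below, $\mu(t)$ is the value of $\mu$ for $\mA=\{R>t\}$.

\paragraph{A common sign for all levels.}
Put
\[
m_\pm(t)=\bP(\{R>t\}\triangle\{\pm Q>t\}),\qquad m=\min(m_+,m_-),\qquad w(t)=\bP(Q>|t|).
\]
For all $t,t'$,
\begin{equation}\label{sign}
|m_+(t)-m_-(t)|\le2w(t),\qquad m_+(t')+m_-(t)\ge\min\{w(t),w(t')\}.
\end{equation}
The first bound holds because $\{Q>t\}\triangle\{-Q>t\}$ has probability $2w(t)$. For the second, let $t'\ge t$ and consider a point where $Q>\max(|t|,|t'|)$. It is counted in $m_+(t')$ if $R\le t'$, and in $m_-(t)$ otherwise. If $t'<t$, argue in the same way on $\{-Q>\max(|t|,|t'|)\}$. This proof also applies with $\Phi^{-1}(U)$ in place of $Q$.

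\paragraph{The constrained solutions.}
If $R$ is feasible for \eqref{conS}, then $F=\Phi$. By \eqref{levels} and \eqref{bath}, its objective value is at most $4\lambda_E\int J(\Phi(t))^2dt$, with equality exactly when $\mu(t)=0$ for almost every $t$. Equality thus means that almost every level set of $R$ is a level set $\{\pm\Phi^{-1}(U)>t\}$, up to a null set. By \eqref{sign} the sign does not depend on $t$. The solutions are therefore $\pm\Phi^{-1}(U)$.

\paragraph{The penalized minimizer and its growth.}
For fixed $t$, the function $v\mapsto2\{v-\Phi(t)\}^2-4J(v)^2$ has derivative $4\{\varphi(v)-\Phi(t)\}$ and second derivative at least $2$. Its minimizer is $\varphi^{-1}(\Phi(t))=\bP(Q\le t)$, which we call $F_Q(t)$. Since $c(t)=J(F_Q(t))$ when $R=Q$, \eqref{levels} yields
\begin{equation}\label{gap}
\Delta:=\frac{\mL_S(R)-\mL_S(Q)}{\lambda_E}\ge\int\big[(F-F_Q)^2+4\{J(F)^2-c^2\}\big]dt\ge0 .
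\end{equation}
In particular, $Q$ minimizes $\mL_S$.

Now let $R\in\mF_c$, so that $|R|\le\tau=\sqrt{A\log N}$. Apply \eqref{bath} whenever $\mu(t)>1/N$. At every level,
\[
m\le|F-F_Q|+\mu\le|F-F_Q|+N^{-1}+C\log N\,\{J(F)^2-c^2\}^{1/2}.
\]
By the Cauchy--Schwarz inequality and \eqref{gap},
\[
I:=\int_{-\tau}^\tau m(t)\,dt\le2\tau/N+C\log N\,\sqrt{\tau\Delta}.
\]
Choose $t'\in[-1,1]$ with $m(t')\le I$. Exchanging $Q$ and $-Q$ changes neither $\rho(R,Q)$ nor \eqref{sign}, so we may assume $m(t')=m_+(t')$. At a level where $m(t)=m_-(t)$, \eqref{sign} gives $w(1)w(t)\le m(t)+I$ and $m_+(t)\le m(t)+2w(t)$. Hence $m_+(t)\le C\{m(t)+I\}$ at every level, and
\[
\tfrac12\rho(R,Q)\le\bE|R-Q|=\int m_+(t)\,dt\le C\tau I+\bE(|Q|-\tau)_+\le C\log^2N\,\big(\sqrt\Delta+N^{-1/2}\big).
\]
Since $N^{-1}\le\varepsilon_c$, squaring proves Assumption \ref{as:growth} with $K_N=C\log^4N$.

\subsection{The target problem}

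\paragraph{Choice of the response.}
On $(0,\frac12)$ we have
\[
\Phi^{-1}(u/2)-\Phi^{-1}(u)\le Q(u)-\Phi^{-1}(u)<0,
\]
and the left side tends to zero as $u\to0$. So for $u_2=\frac14$ and some $u_1\in(0,u_2)$,
\begin{equation}\label{contract}
0<Q(u_2)-Q(u_1)<\Phi^{-1}(u_2)-\Phi^{-1}(u_1).
\end{equation}
Let $\omega(z)=\bE\{z^2+(G-G')^2\}^{1/2}$ for independent $G,G'\sim\gamma_1$. This function is continuous and strictly increasing in $|z|$. Let $g_0$ be the difference of two smooth probability densities, compactly supported near $u_1$ and $u_2$, and put
\[
\Psi(f)=-2\,\bE\big[\omega(f(U)-f(U'))\,g_0(U)g_0(U')\big].
\]
For continuous $f$, this tends to $4\{\omega(f(u_2)-f(u_1))-\omega(0)\}$ as the supports shrink. By \eqref{contract}, we can fix $g_0$ and rescale it so that $|g_0|\le\frac12$ and
\[
3\delta_0:=\Psi(\Phi^{-1})-\Psi(Q)>0 .
\]
Let $\xi\in\{0,1\}$ satisfy $\bP(\xi=1\mid X)=\frac12+g_0(U)$. Set $Y_0=a\xi$, with $a>0$ chosen below.

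Let $R=f(U)$ with $f\in\{\pm\Phi^{-1},Q\}$. Since $f$ is injective, $T$ is feasible for \eqref{conT} exactly when it is standard Gaussian and independent of $U$. By \eqref{binary}, every such $T$ has objective value $a\Psi(f)$. Every feasible $T$ is therefore a solution, including $\Phi^{-1}(W)$. This completes (i), and (ii) now follows from Theorem \ref{thm:main}. It also shows that every pair solving \eqref{conS} and \eqref{conT} has
\begin{equation}\label{value}
\mL_T(R_t^*,R_c^*)=-a\Psi(\Phi^{-1}).
\end{equation}

\paragraph{The gain from relaxing the constraints.}
We claim that there is a constant $K>0$, not depending on $a$, such that every bounded measurable $T$ satisfies
\begin{equation}\label{relax}
\bV([T,Q],\xi)\le\Psi(Q)+\delta_0+K\{\bV(T,Q)+\bD(T\Vert\gamma_1)\}.
\end{equation}
We use Lemma 1 of \citet{szekely2007}: for $z\in\bR^k$,
\[
\|z\|=\frac1{c_k}\int_{\bR^k}\frac{1-\cos\langle\theta,z\rangle}{\|\theta\|^{k+1}}\,d\theta,\qquad c_1=\pi,\quad c_2=2\pi .
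\]
Put $f_\eta(z)=g_0(Q^{-1}(z))e^{i\eta z}$. This function is smooth and compactly supported, with $|f_\eta|\le1$ and $\|f_\eta'\|_{L^2}\le C(1+|\eta|)$. By \eqref{binary} and $\int g_0=0$,
\[
\bV([T,Q],\xi)=\frac1\pi\iint\frac{|\chi(\theta,\eta)|^2}{(\theta^2+\eta^2)^{3/2}}\,d\theta\,d\eta,
\qquad \chi(\theta,\eta)=\bE[e^{i\theta T}f_\eta(Q)].
\]
The same integral with $\chi_0=e^{-\theta^2/2}\,\bE f_\eta(Q)$ in place of $\chi$ equals $\Psi(Q)$.

Let $\kappa(\theta,z)=\Cov(e^{i\theta T},\one\{Q>z\})$ and $\psi(\theta)=\bE e^{i\theta T}-e^{-\theta^2/2}$. In the definitions of $\bV$ and $\bD$, expand the distances between values of $Q$ by level sets, and all other distances by the formula above with $k=1$. The result is
\[
\bV(T,Q)=\frac2\pi\iint\frac{|\kappa(\theta,z)|^2}{\theta^2}\,dz\,d\theta,\qquad
\bD(T\Vert\gamma_1)=\frac1\pi\int\frac{|\psi(\theta)|^2}{\theta^2}\,d\theta .
\]
Since $f_\eta(Q)=\int f_\eta'(z)\one\{Q>z\}\,dz$, we have
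\[
\chi-\chi_0=\int f_\eta'(z)\kappa(\theta,z)\,dz+\psi(\theta)\,\bE f_\eta(Q).
\]
The Cauchy--Schwarz inequality and the identity $\int(\theta^2+\eta^2)^{-3/2}d\eta=2/\theta^2$ now give, for any $\eta_0>0$,
\[
\frac1\pi\iint_{|\eta|\le\eta_0}\frac{|\chi-\chi_0|^2}{(\theta^2+\eta^2)^{3/2}}\,d\theta\,d\eta
\le C(1+\eta_0)^2\{\bV(T,Q)+\bD(T\Vert\gamma_1)\}.
\]
Because $|\chi|\le1$, the region $|\eta|>\eta_0$ contributes at most $4/(\pi\eta_0)$ to $\bV([T,Q],\xi)$. On the remaining region, use $|\chi|^2\le(1+\alpha)|\chi_0|^2+(1+1/\alpha)|\chi-\chi_0|^2$. Choosing $\alpha,\eta_0>0$ with $\alpha\Psi(Q)+4/(\pi\eta_0)\le\delta_0$ proves \eqref{relax}.

\paragraph{The lower bound.}
Take $a=\min(\lambda_C,\lambda_{E,0})/K$. By \eqref{relax} and \eqref{value}, every bounded $T$ satisfies
\[
\mL_T(T,Q)\ge-a\{\Psi(Q)+\delta_0\}=\mL_T(R_t^*,R_c^*)+2a\delta_0 .
\]
Take $T=\widehat R_t$ and apply \eqref{lipR}:
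\[
\mE\ge2a\delta_0-C\mB_t\,\rho(\widehat R_c,Q).
\]
By (ii) and \eqref{main2}, $\bE\rho(\widehat R_c,Q)=\tO(N^{-1/20})$. Also $\mB_t\le\sqrt{A\log N}$ when $n_0\le N$. The last term therefore tends to zero in probability, and (iii) holds with $c_0=a\delta_0$. \qed

\end{document}
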